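# Bursting control of a pendulum: Half a period is the sharp limit for excitatory bursts of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuromorphic controllers drive mechanical systems through bursts of spikes. Petri, Postoyan and Heemels proved that a linearized pendulum has a unique, exponentially stable limit cycle when the burst triggered at each zero crossing is idealized as a Dirac impulse. We determine how long bursts may last before convergence is lost. If they are nonnegative and last at most half the damped period, then, whatever their shape and strength, every oscillation of the underdamped nonlinear pendulum that stays away from the upright position converges to a symmetric limit cycle. This cycle is unique for the linearized pendulum, but need not be for the nonlinear one.

Half a period cannot be increased, at any subcritical damping. For every larger length, with each crossing restarting the burst, we construct bursts with arbitrarily many stable limit cycles, and bursts for which all but countably many initial speeds lead to chaos. The latter holds globally for the linearized pendulum and on an interval of small speeds for the nonlinear one. If overlapping bursts add up instead, convergence to a symmetric cycle can still fail. For restarted rectangular bursts and the linearized pendulum, the threshold becomes one full period in the limit of light damping.

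## I. Introduction

The pendulum driven by bursting neurons [2] has become a test case for the theory of neuromorphic control. In the model of Petri, Postoyan and Heemels [1], each passage through the resting position triggers a torque in the direction of motion. They establish the existence, uniqueness and exponential stability of a hybrid limit cycle under two simplifications: the pendulum is linearized, and the burst is a Dirac impulse. They propose to remove both by exploiting monotonicity properties of the bursts. This paper determines how far that programme can go when only the sign and the length of the bursts are known.

Several recent works treat actuation of finite duration. For rectangular bursts, the harmonic balance equation of the linearized loop has a unique solution for every burst length [3]. Poincaré-map conditions for existence, uniqueness and local stability appear in [4], as reported in [5]. The work [5] characterizes the local stability of a given rotation entrained by a neural oscillator. A small-gain theorem in [6] gives a unique rhythm, assuming one-to-one entrainment and bounds on incremental gains. To our knowledge, no sharp limit on the burst length is known for global convergence.

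We show that the limit is the half period $\Theta$ of the damped linearized pendulum, which is the inter-spike time found in [1]. After stating the problem (Section III), we reduce the closed loop to a scalar return map (Section IV). For nonnegative bursts of length at most $\Theta$, we prove that the slope of this map exceeds $-1$, without linearizing and without assuming small damping or torque. Hence every oscillation that stays away from the upright position converges (Section V). For every length above $\Theta$, we construct counterexamples (Section VI). We finally consider rectangular bursts on the lightly damped linearized pendulum (Section VII).

Return maps for clocks are classical [7], and so is the Sturm-type comparison behind our slope estimate. Coexisting rhythms are known for delayed relay systems [8]. Grazing as a source of chaos goes back to [9], and discontinuous maps related to those of Section VII arise for active impacts [10]. Our contribution is the exact threshold, with a convergence proof on one side and constructions on the other.

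## II. Preliminaries

The Dirac measure at $\tau$ is $\delta_\tau$, and $*$ denotes convolution on $[0,\infty)$. Given $\alpha\in(0,2)$, let
$$a=-\tfrac{\alpha}{2},\qquad b=\sqrt{1-a^2},\qquad \Theta=\tfrac{\pi}{b},\qquad \rho=e^{a\Theta}\in(0,1),$$
$$s(t)=b^{-1}e^{at}\sin(bt),\qquad c=\dot s+\alpha s.$$
Then $c(0)=1$ and $\dot c=-s$, and a time shift by $\Theta$ multiplies both $s$ and $c$ by $-\rho$. In particular, $c$ increases strictly from $-\rho$ to $\rho^2$ on $[\Theta,2\Theta]$, and $|c|\le\rho$ on $[\Theta,\infty)$.

We use Coppel's theorem [11]: *if a continuous map of a compact interval into itself has no point of least period two, then each of its orbits converges to a fixed point.* We also need a standard positivity property.

**Lemma 1.** *Let $\ddot y+\alpha\dot y+\kappa y=m$, where $\kappa\le1$ is continuous and $m$ is a finite nonnegative measure. If $y(t_0)=0$ and $\dot y(t_0^+)\ge0$, then $y(t)\ge\dot y(t_0^+)s(t-t_0)\ge0$ on $[t_0,t_0+\Theta]$. If moreover $y(t_1)=0$ for some $t_1\in(t_0,t_0+\Theta)$, then $y\equiv0$ on $[t_0,t_1]$.*

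**Proof:** We have $y(t)=f(t)+\int_{t_0}^t s(t-\theta)(1-\kappa(\theta))y(\theta)\,d\theta$, where
$$f(t)=\dot y(t_0^+)s(t-t_0)+\int_{(t_0,t)}s(t-\theta)\,m(d\theta).$$
On $[t_0,t_0+\Theta]$, both $f$ and the kernel are nonnegative, so the Neumann series gives $y\ge f$. If $y(t_1)=0$, then $f(t_1)=0$, which forces $\dot y(t_0^+)=0$ and $m((t_0,t_1))=0$. Thus $f$ and $y$ vanish on $[t_0,t_1]$. ∎

## III. Problem statement

We consider
$$\ddot q+\alpha\dot q+g(q)=u,\qquad \alpha\in(0,2),\tag{1}$$
with $g(q)=\sin q$ (*nonlinear pendulum*) or $g(q)=q$ (*linearized pendulum*).

**Definition 1.** A *burst of length at most $\beta$* is a nonzero measure
$$p=\sum_{j=1}^n I_j\delta_{\tau_j}+r(t)\,dt,$$
where $n\ge0$, $I_j>0$, $0\le\tau_1<\dots<\tau_n<\beta$, and $r\ge0$ is bounded, piecewise continuous and zero outside $[0,\beta)$.

This covers spike trains, rectangular pulses and latencies. The controller of [1] is $p=I\delta_0$.

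Let $0=t_0<t_1<\dots$ be the zeros of $q$, and let $\sigma_k=\operatorname{sign}\dot q(t_k^-)$. Unless stated otherwise, each crossing *restarts* the burst:
$$u(t)=\sigma_k\,p(t-t_k),\qquad t\in[t_k,t_{k+1}).\tag{2}$$
Synapses that are reset at events are also used in [6]. Alternatively, bursts may be *superposed*, as in [3]:
$$u(t)=\sum_{t_k\le t}\sigma_k\,p(t-t_k).\tag{3}$$

Solutions start at a crossing, with nonzero speed and no earlier burst in progress. Our goal is to find the largest $\beta$ for which the oscillations converge under every burst of length at most $\beta$.

## IV. Hybrid model of the closed-loop system

### A. Hybrid model

System (1), (2) is a hybrid system [12] with state $(q_1,q_2,\sigma,\tau,j)$. Here $(q_1,q_2)=(q,\dot q)$, $\sigma\in\{-1,1\}$ is the logic variable of [1], $\tau$ is a timer, and $j$ counts the delivered spikes. With $\tau_{n+1}=\infty$, the dynamics are
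$$\begin{aligned}
(\dot q_1,\dot q_2,\dot\tau)&=(q_2,\,-\alpha q_2-g(q_1)+\sigma r(\tau),\,1)&&\text{if }\sigma q_1\ge0,\ \tau\le\tau_{j+1},\\
(\sigma,\tau,j)^+&=(-\sigma,0,0)&&\text{if }q_1=0,\ \sigma q_2<0,\\
(q_2,j)^+&=(q_2+\sigma I_{j+1},\,j+1)&&\text{if }\tau=\tau_{j+1}.
\end{aligned}$$
Unlisted variables stay constant, and a crossing has priority over a spike. A solution that returns to $q_1=0$ with zero speed is stopped. Such grazing occurs only in Section VII, and only for countably many initial speeds.

### B. Return map

A *swing* is the motion between consecutive crossings. Let $q(\cdot,v)$ solve (1) with $u=p$, $q(0)=0$ and $\dot q(0^-)=v>0$. Let $T(v)\le\infty$ be its first positive zero. When $T(v)$ is finite, set
$$P(v)=-\dot q(T(v)^-,v).$$
By symmetry, the crossing speeds and swing durations satisfy $v_{k+1}=P(v_k)$ and $T_k=T(v_k)$.

Lemma 1 with $\kappa=g(q)/q$ gives $T(v)\ge\Theta$. Thus (2) and (3) coincide when $\beta\le\Theta$.

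The sensitivities $\xi=\partial q/\partial v$ and $\eta=\dot\xi+\alpha\xi$ are continuously differentiable in time, even at spikes, and satisfy
$$\dot\xi=\eta-\alpha\xi,\qquad \dot\eta=-g'(q)\xi,\qquad (\xi,\eta)(0)=(0,1).\tag{4}$$
Lemma 1 gives $\xi\ge0$ on $[0,\Theta]$. For the linearized pendulum, $(\xi,\eta)=(s,c)$.

Suppose that $P(v)>0$ and that, near $T=T(v)$, there is no spike and $r$ is continuous. The implicit function theorem gives $T'=\xi(T)/P$. Since $\ddot q(T)=r(T)+\alpha P$, we obtain
$$P'=-\eta(T)-\frac{r(T)\,\xi(T)}{P}.\tag{5}$$
The last term is present only if the burst outlasts the swing.

### C. Limit cycles and chaos

**Definition 2.** A *symmetric limit cycle* is a periodic solution whose swings are all equal up to sign. Under (2), it corresponds to a fixed point $v^\star>0$ of $P$, and its *multiplier* is $P'(v^\star)$. A solution *converges* to it if its successive swings, shifted in time and taken up to sign, converge to the swing of the cycle, durations included.

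**Definition 3.** An initial speed $v_0$ is *chaotic* if the following hold.

(i) The sequence $(v_k)$ is defined for all $k$ and bounded.

(ii) $\liminf_{k\to\infty}\frac1k\ln|(P^k)'(v_0)|>0$.

(iii) There is no $N\ge1$ such that $T_{k+N}-T_k\to0$.

## V. Convergence for bursts of at most half a period

### A. Slope of the return map

In this subsection and the next, $g=\sin$ and $\beta\le\Theta$. The identity
$$q=vs+s*p+s*(q-\sin q)$$
and Lemma 1 show that $q(\Theta,v)>0$ for all $v\ge0$. We can therefore include $v=0$, with $T(0)$ the first zero after $\Theta$. Define
$$\mathcal R=\{v\ge0:\ T(v)<\infty,\ q(\cdot,v)<\pi\text{ on }[0,T(v)]\}.$$
The motion after time $\Theta$ is unforced, so it crosses $q=0$ transversally. Hence $\mathcal R$ is relatively open in $[0,\infty)$, and on $\mathcal R$ the map $P$ is positive and $C^1$, with $P'=-\eta(T)$.

Let $W=e^{\alpha t}(\dot q\,\eta+\xi\sin q)$. From (1), (4) and (5),
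$$dW=e^{\alpha t}\eta\,p(dt),\qquad W(0^-)=v,\qquad W(T)=e^{\alpha T}PP'.\tag{6}$$
We first study unforced motion.

**Lemma 2.** *Consider the nonlinear pendulum with $u=0$.*

*(i) If $0\le q<\pi$ on $[t_1,T]$, $\dot q(t_1)>0$, and $T$ is the first zero after $t_1$, then $e^{\alpha t_1}\dot q(t_1)<e^{\alpha T}|\dot q(T)|$.*

*(ii) If $q(0)=0$, $\dot q(0)=w>0$ and $q<\pi$ on $[0,\Theta]$, then $\eta(\Theta)>-1$.*

**Proof:** (i) Let $V=1-\cos q$, and let $t_m$ be the unique turning time. As $\frac{d}{dt}\frac12(e^{\alpha t}\dot q)^2=-e^{2\alpha t}\dot V$,
$$\tfrac12\big(e^{\alpha t_1}\dot q(t_1)\big)^2=\int_{t_1}^{t_m}e^{2\alpha t}\dot V\,dt\le e^{2\alpha t_m}V(t_m)<\int_{t_m}^{T}e^{2\alpha t}|\dot V|\,dt=\tfrac12\big(e^{\alpha T}\dot q(T)\big)^2.$$

(ii) We have
$$\tfrac{d}{dt}\big[e^{\alpha t}(\dot\xi q-\xi\dot q)\big]=e^{\alpha t}\xi\,(\sin q-q\cos q),$$
and $\sin q-q\cos q>0$ on $(0,\pi)$. Thus $\xi/q$ increases from $1/w$ as long as $0<q<\pi$. During this time $\xi>0$, and $\eta>0$ wherever $\dot q\ge0$.

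Suppose that $\eta(\Theta)<0$, as otherwise there is nothing to prove. The pendulum has then turned at some $t_m<\Theta$, and it descends monotonically to $q=0$ at a finite time $T>\Theta$. During the descent, $\dot\eta=-\xi\cos q$ can only change sign from positive to negative. Since $\eta(t_m)>0>\eta(\Theta)$, the function $\eta$ decreases on $[\Theta,T]$. Finally $W\equiv w$, so item (i) gives
$$\eta(\Theta)\ge\eta(T)=-\frac{w}{e^{\alpha T}|\dot q(T)|}>-1.\qquad∎$$

The main step is to show that no burst can break this bound. We compare the forced swing with an unforced one, chosen to meet it exactly where an adjoint solution changes sign.

**Lemma 3.** *For every positive $v\in\mathcal R$, $\eta(\Theta)>-1$.*

**Proof:** Let $\phi$ solve
$$\ddot\phi-\alpha\dot\phi+(\cos q)\phi=0,\qquad\phi(\Theta)=1,\qquad\dot\phi(\Theta)=0.$$
If $(\bar\xi,\bar\eta)$ solves (4) along any continuous function $\bar q$, then
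$$\tfrac{d}{dt}(\phi\bar\eta-\dot\phi\bar\xi)=(\cos q-\cos\bar q)\,\phi\,\bar\xi.$$
The choice $\bar q=q$ gives $\phi(0)=\eta(\Theta)$. For general $\bar q$, it follows that
$$\eta(\Theta)=\bar\eta(\Theta)+\int_0^\Theta(\cos\bar q-\cos q)\,\phi\,\bar\xi\,dt.\tag{7}$$

We may assume $\eta(\Theta)<0$. Then $\phi$ has a zero $t^\star\in(0,\Theta)$. This zero is unique, by Lemma 1 applied to $\pm e^{-\alpha t}\phi$. Hence $\phi<0$ before $t^\star$ and $\phi>0$ after it.

Let $\bar q$ be an unforced solution with $\bar q(0)=0$, initial speed $w>0$, and $\bar q(t^\star)=q(t^\star)$. It exists because $\bar q(t^\star)$ is continuous in $w$, vanishes at $w=0$, and is at least $ws(t^\star)$.

The difference $y=q-\bar q$ satisfies the equation of Lemma 1, with $m=p$ and $\kappa$ a difference quotient of the sine. It vanishes at $0$ and $t^\star$, and the last assertion of that lemma excludes a positive excursion in between. Thus $y\le0$ on $[0,t^\star]$, so $\dot y(t^{\star+})\ge\dot y(t^{\star-})\ge0$. Applying Lemma 1 again gives $y\ge0$ on $[t^\star,\Theta]$.

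An unforced solution that reaches $\pi$ never returns below $\pi$, because its energy $\frac12\dot q^2+1-\cos q$ is at most $2$ at a turning point and then strictly decreases. Since $\bar q(\Theta)\le q(\Theta)<\pi$, we have $0\le\bar q<\pi$ on $[0,\Theta]$.

The cosine decreases on $[0,\pi]$, so $(\cos\bar q-\cos q)\phi\ge0$ on both sides of $t^\star$. As $\bar\xi\ge0$, (7) and Lemma 2(ii) give $\eta(\Theta)\ge\bar\eta(\Theta)>-1$. ∎

**Proposition 1.** *For every positive $v\in\mathcal R$, $P'(v)>-1$.*

**Proof:** By (6), $W(\Theta)=e^{\alpha T}PP'$. Also, $\xi\sin q\ge0$ on $[0,\Theta]$.

Suppose first that $\eta(\Theta)\ge0$. At the last zero of $\eta$ in $[0,\Theta]$, or at $0^-$ if there is none, we have $W\ge0$. From then on $W$ is nondecreasing by (6), so $P'\ge0$.

If $\eta(\Theta)<0$ and $\dot q(\Theta)\le0$, then $W(\Theta)\ge0$ by its definition.

In the remaining case $\eta(\Theta)<0<\dot q(\Theta)$, Lemmas 3 and 2(i) give
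$$W(\Theta)>-e^{\alpha\Theta}\dot q(\Theta)>-e^{\alpha T}P.\qquad∎$$

### B. Convergence of the nonlinear pendulum

Let $\Gamma$ be the arc of the unforced unstable manifold of $(\pi,0)$ that descends to $q=0$. Let $v_u\in(0,2)$ be its arrival speed.

**Theorem 1.** *Consider the nonlinear pendulum with any $\alpha\in(0,2)$ and any burst of length at most $\Theta$. Every solution with $\sup_t|q(t)|<\pi$ converges to a symmetric limit cycle. This bound on $q$ holds, in particular, if $\max\{v_0,v_u\}+p([0,\Theta))<2$.*

**Proof:** A swing starts above $\Gamma$ in the $(q,\dot q)$ plane, and a nonnegative input cannot take it below this orbit. Thus $P\le v_u$ on $\mathcal R$. Define $\bar P=P$ on $\mathcal R$, and $\bar P=v_u$ elsewhere on $[0,\infty)$.

*Continuity of $\bar P$.* Let $w_n\in\mathcal R$ tend to $w\notin\mathcal R$. If $T(w)$ were finite, then $q(\cdot,w)$ would have maximum exactly $\pi$ on $[0,T(w)]$. At the last time this maximum is attained, $\dot q^+\ge\dot q^-\ge0$. Lemma 1, applied to $q-\pi$, would then prevent the subsequent descent.

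Therefore $T(w)=\infty$, and $0<q(t,w)\le\pi$ for $t\ge\Theta$. This unforced motion converges to an equilibrium. As the origin is a focus, the limit is the saddle $(\pi,0)$. The swings with speeds $w_n$ thus pass arbitrarily close to the saddle after the burst has ended. They stay in $q<\pi$, so they leave it along $\Gamma$, and $P(w_n)\to v_u$.

*Convergence.* By Proposition 1, $v+\bar P(v)$ is strictly increasing on the closure of each component of $\mathcal R$. Outside $\mathcal R$, it equals $v+v_u$. Splitting any interval at its first and last points outside $\mathcal R$ shows that it is strictly increasing on $[0,\infty)$. It would take the same value at both points of a period-two orbit, so no such orbit exists.

Coppel's theorem on $[0,v_u]$ now shows that every orbit of $\bar P$ tends to a fixed point $v^\star$. This point is positive since $\bar P(0)>0$. If $\sup|q|<\pi$, then all $v_k$ belong to $\mathcal R$. So does $v^\star$, since otherwise the swings would approach the saddle. Continuous dependence gives convergence of the swings.

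*The sufficient condition.* During a swing, $(\dot q^2+4\sin^2(q/2))^{1/2}$ grows by at most $p([0,\Theta))$. The last assertion follows by induction, using $P\le v_u$. ∎

### C. Uniqueness and rate

For the linearized pendulum, the uniqueness and exponential convergence of [1] extend to all these bursts. We claim no novelty for the rectangular case of the first assertion below; see [4].

**Theorem 2.** *For the linearized pendulum and any burst of length at most $\Theta$, there is a unique symmetric limit cycle, and $|v_k-v^\star|\le\rho^k|v_0-v^\star|$ for all $v_0>0$. The set of attainable multipliers is exactly $(-\rho^2,\rho]$. The value $\rho$ occurs only for $p=I\delta_0$, and every other value is attained by one delayed spike.*

**Proof:** Let $\mu=a+\mathrm ib$ and $\hat p=\int e^{-\mu t}p(dt)$. This number is positive if $p=I\delta_0$, and has negative imaginary part otherwise. For $v\ge0$, write $v+\hat p=Re^{-\mathrm i\theta}$ with $R>0$ and $\theta\in[0,\pi)$.

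For $t\ge\Theta$, we have $q(t,v)=b^{-1}Re^{at}\sin(bt-\theta)$. Hence
$$T=\frac{\pi+\theta}{b},\qquad P=Re^{aT}>0,\qquad P'=-c(T)\in(-\rho^2,\rho],$$
with $P'=\rho$ exactly when $\theta=0$. Thus $P$ is a $\rho$-contraction of $[0,\infty)$ with a positive fixed point.

Given $\theta\in(0,\pi)$, the number $e^{-a(\pi+\theta)/b}e^{-\mathrm i\theta}-1$ has negative imaginary part. It therefore equals $Ie^{-\mu\tau}$ for some $I>0$ and $\tau\in(0,\Theta)$. The burst $I\delta_\tau$ has fixed point $1$ and multiplier $-c((\pi+\theta)/b)$, which ranges over $(-\rho^2,\rho)$. ∎

Per swing, the controller of [1] is thus the slowest in this class. A suitable latency gives multiplier zero, and hence quadratic convergence.

Uniqueness cannot be added to Theorem 1, even for rectangular bursts.

**Proposition 2.** *There are $\alpha\in(0,2)$ and $U>0$ for which the nonlinear pendulum with the burst $U\mathbf 1_{[0,\pi)}$, of length $\pi<\Theta$, has at least three symmetric limit cycles.*

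**Proof:** For $v\in(0,2)$, let $Q(\cdot,v)$ be the undamped, unforced swing. Let $D(v)>\pi$ be its duration, and let $J(v)=\int_0^{D(v)}\dot Q^2dt$. With $\alpha=\gamma U$, the energy balance gives, for fixed $v$ and $U\to0$,
$$\tfrac12\big(P(v)^2-v^2\big)=UJ(v)\big(H(v)-\gamma\big)+o(U),\qquad H(v)=\frac{Q(\pi,v)}{J(v)}>0.$$

As $v\to0$, $Q(\pi,v)=O(v^3)$ and $J\sim\pi v^2/2$, so $H\to0$. As $v\to2$, $J\to8$ and $J'=vD\to\infty$, whereas $Q(\pi,\cdot)$ is smooth and positive at $2$. Hence $H$ strictly decreases near $2$.

We can thus choose $0<w_1<w_2<w_3<2$ and $\gamma$ with $\max\{H(w_1),H(w_3)\}<\gamma<H(w_2)$. For small $U$, we have $w_3+\pi U<2$, so $[0,w_3]\subset\mathcal R$. The continuous function $P(v)-v$ then has signs $+,-,+,-$ at $0,w_1,w_2,w_3$. ∎

## VI. Sharpness of the half-period bound

### A. Prescribing the return map

As soon as $\beta>\Theta$, the last term in (5) allows us to design the return map.

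**Lemma 4.** *Consider the linearized pendulum. Let $0<v_-<v_+$, and let $F:[v_-,v_+]\to(0,\infty)$ be $C^1$ with $F'\ge\rho$. There are times $0<\tau<\Theta<\theta_1<\theta_2$, with $\theta_2$ arbitrarily close to $\Theta$, and a burst $I\delta_\tau+r$, with $r$ continuous on $[\theta_1,\theta_2]$ and zero elsewhere, such that the following hold.*

*(i) For $0<v\le v_+$, $q(\cdot,v)>0$ on $(0,\theta_1)$. On $[\theta_1,\theta_2]$, $q(t,v)=(v-\nu(t))s(t)$, where $\nu$ decreases strictly from $v_+$ to $v_-$.*

*(ii) $P=F$ on $[v_-,v_+]$.*

*(iii) $P$ is continuous on $[v_+,\infty)$, with $0<P'\le\rho$ on $(v_+,\infty)$.*

**Proof:** Take $\theta_1$ slightly above $\Theta$, and solve
$$\dot\nu=F(\nu)/s(t),\qquad \nu(\theta_1)=v_+.$$
The function $s$ is negative on $(\Theta,2\Theta)$, and $1/s$ is not integrable at $\Theta$. Hence $\nu$ reaches $v_-$ at a time $\theta_2$ that tends to $\Theta$ with $\theta_1$.

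On $[\theta_1,\theta_2]$, put $z=-\nu s$ and $r=\ddot z+\alpha\dot z+z$. Direct differentiation gives
$$r=\frac{F(\nu)\,\big(F'(\nu)+c\big)}{|s|}\ge0.$$
Continue $z$ backwards from $\theta_1$ as an unforced solution. Since $z(\theta_1)>0$, it first vanishes at some $\tau\in(\theta_1-\Theta,\theta_1)$, with slope $I>0$. Set $z=0$ before $\tau$. The burst $I\delta_\tau+r$ then gives $q(\cdot,v)=vs+z$ on $[0,\theta_2]$.

On $[\tau,\theta_1]$, an interval shorter than $\Theta$, the solution $q(\cdot,v_+)$ is unforced and ends at zero with slope $-F(v_+)$. It is therefore positive on $[\tau,\theta_1)$. In particular $v_+s(\tau)>0$, so $\tau<\Theta$. For $0<v\le v_+$, we have $q(\cdot,v)>0$ on $(0,\Theta)$ and $q(\cdot,v)\ge q(\cdot,v_+)>0$ on $[\Theta,\theta_1)$. This proves (i).

For $v\in[v_-,v_+]$, the swing ends when $\nu(T)=v$, with speed $\dot\nu(T)s(T)=F(v)$. This is (ii).

For $v\ge v_+$, we have $q(\Theta,v)>0\ge q(\theta_1,v)$. The swing thus ends transversally in $(\Theta,\theta_1]$. Item (iii) follows from $P'=-c(T)$, provided $\theta_1$ is close to $\Theta$. ∎

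### B. Multistability and chaos

The next lemma is the usual coding argument for expanding interval maps.

**Lemma 5.** *Let $X_1,X_2\subset(0,\infty)$ be disjoint bounded open intervals on which $P$ is $C^1$. Suppose that $P$ maps both into the closure $X$ of their union, and that $\sup_{X_2}T<\inf_{X_1}T$. Suppose also that, for some $C>0$ and $\lambda>1$,*
$$|P^k(v)^2-P^k(w)^2|\ge C\lambda^k|v^2-w^2|\tag{8}$$
*whenever $P^j(v)$ and $P^j(w)$ lie in the same interval for each $j<k$. Then all but countably many $v\in X$ are chaotic.*

**Proof:** By (8), $P$ is injective on each interval, so only countably many orbits meet an endpoint. Every other orbit has an itinerary in $\{1,2\}^{\mathbb N}$. Distinct speeds have distinct itineraries, by (8) and the boundedness of $X$.

If $T_{k+N}-T_k\to0$, the gap between the durations makes the itinerary eventually periodic. There are only countably many such itineraries. Finally, letting $w\to v$ in (8) gives $|(P^k)'(v)|\ge C\lambda^kv/\max X$. ∎

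**Theorem 3.** *Let $\alpha\in(0,2)$ and $\beta>\Theta$, and consider either pendulum under the restart rule (2).*

*(i) For every $N$, some burst of length at most $\beta$ produces at least $N$ symmetric limit cycles with multipliers in $(0,1)$.*

*(ii) For the linearized pendulum, some burst of length at most $\beta$ produces no symmetric limit cycle and makes all but countably many $v_0>0$ chaotic.*

*(iii) For the nonlinear pendulum, some burst of length at most $\beta$ has a nondegenerate, forward invariant interval of speeds on which $\sup_t|q(t)|<\pi$ and all but countably many speeds are chaotic.*

**Proof:** *Step 1: many cycles for the linearized pendulum.* Apply Lemma 4 on $[1,2]$ to
$$F(v)=v+\frac{1-\rho}{2\pi N}\sin(2\pi Nv).$$
The points $1+(j-\frac12)/N$, $1\le j\le N$, are fixed and have multiplier $\rho$.

*Step 2: chaos for the linearized pendulum.* Set
$$d=\frac{\rho^4}{4},\qquad v_-=1,\qquad v_+=1+\rho^2+2d,\qquad \Lambda=\frac{1+\rho^2}{\rho^2+2d},$$
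and let $F(v)=d+\Lambda(v-1)$. Then $F(v_+)=v_+-d$ and $\Lambda\rho^2>1$. Apply Lemma 4 with $\theta_2<\beta$ so close to $\Theta$ that $\dot s(\theta_2)<0$ and $\ell:=c(\theta_2+\Theta)>1/\Lambda$.

Add a spike of size $d+K$ at time $\theta_2$, where $K=(1+d)/\rho$. Swings with $v\ge1$ do not receive it. For $v<1$, it arrives before the crossing and reverses the motion:
$$q(t,v)=(v-1)s(t)+Ks(t-\theta_2),\qquad t\ge\theta_2.$$
This expression is positive on $[\theta_2,2\Theta]$ and negative at $\theta_2+\Theta$. Thus $2\Theta<T<\theta_2+\Theta$, and (5) gives $-\rho^2\le P'\le-\ell$. Since $P(1^-)=\rho K=1+d$, we obtain
$$P((0,1))\subset[1+d,v_+-d],\qquad P([1,v_+])=[d,v_+-d].\tag{9}$$
Moreover $P(v)\le v-d$ for all $v\ge1$, by the choice of $F$ and Lemma 4(iii). Hence $P$ has no fixed point, and every orbit enters $[d,v_+-d]$.

Let $X_1=(d/2,1)$ and $X_2=(1,v_+-d/2)$. Swings from $X_1$ last more than $2\Theta$, and those from $X_2$ last at most $\theta_2$. By (9), an orbit never visits $X_1$ twice in a row. Along a common itinerary, $k$ steps therefore multiply distances by at least $\ell^{(k+1)/2}\Lambda^{(k-1)/2}$. As $\ell\Lambda>1$ and $X$ is bounded away from zero, (8) holds.

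Lemma 5 thus applies on $X$. Its conclusion extends to $(0,\infty)$, since $P$ has three strictly monotone branches with nonzero derivatives. This proves (ii).

*Step 3: the nonlinear pendulum.* Use the burst $\varepsilon p$, with $p$ from Step 2, and divide angles and speeds by $\varepsilon$. This gives (1) with burst $p$ and restoring force $\sin(\varepsilon q)/\varepsilon$. As $\varepsilon\to0$, the functions $q,\dot q,\xi,\eta$ converge to their linear counterparts, uniformly on $[0,3\Theta]\times X$.

By compactness, the following properties persist for small $\varepsilon$ and all $v\in X$:

- $q>0$ on $[\Theta,\theta_1]$;
- $\xi<0$ on $[\theta_1,\theta_2]$;
- $\dot q(t^-)<-d/2$ at every zero of $q$ in $[\theta_1,\theta_2]$.

There is thus a unique $v_\varepsilon\in X$ with $q(\theta_2,v_\varepsilon)=0$, and $v_\varepsilon\to1$. The swing ends by time $\theta_2$ exactly when $v\ge v_\varepsilon$. On this branch, $v-\nu(T)\to0$ uniformly. Hence $P-F\to0$ and, by (5), $P'\to\Lambda$ uniformly.

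For $v<v_\varepsilon$, the state after the last spike lies in a fixed compact subset of $\{q\ge0,\ \dot q>0\}$. The remaining unforced arc ends transversally. On this branch too, $T$, $P$ and $P'$ satisfy the bounds of Step 2 up to errors that tend to zero uniformly.

Invariance of $X$, the absence of consecutive visits to $X_1$, the duration gap and the expansion all held with strict margins. They persist with $v_\varepsilon$ in place of $1$, and Lemma 5 applies. The unscaled angle is $O(\varepsilon)$, which proves (iii).

For the burst of Step 1, the same argument gives $P\to F$ in $C^1$ on compact subsets of $(1,2)$. The $N$ hyperbolic fixed points persist, which completes (i). ∎

### C. Superposed bursts

The chaotic examples use the restart rule, but the threshold for convergence to a symmetric cycle does not depend on it.

**Proposition 3.** *Let $\alpha\in(0,2)$ and $\beta>\Theta$, and consider either pendulum under rule (3). There are a three-spike burst of length at most $\beta$ and an interval of initial speeds for which $\sup_t|q(t)|<\pi$ and*
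$$T_{2k}<\tfrac43\Theta,\qquad T_{2k+1}>\tfrac53\Theta\qquad\text{for all }k\ge0.$$
*These solutions do not converge to a symmetric limit cycle.*

**Proof:** Start with the linearized pendulum, and let $w^\star=\rho/(1-\rho+\rho^2)\in(\rho,1)$. Choose $m$ slightly below $w^\star$, and then a compact interval $Y\subset(\rho,1)$ centred at $w^\star$, such that
$$\rho\,(w+1-m/w)<m<w\qquad\text{for all }w\in Y.\tag{10}$$
For small $h>0$, take
$$p=\delta_0+\frac{hm}{s(\Theta/2)}\,\delta_{\Theta/2}+\delta_{\Theta+h}.$$

Consider a crossing with no pending spike and with speed $v$ such that $w=\rho(v+1)\in Y$. For $\zeta\in[0,1]$,
$$q(\Theta+h\zeta)=h(m-w\zeta)+O(h^2).$$
The swing ends at $\zeta=m/w+O(h)<1$, with speed $w+O(h)$ and with its last spike pending.

Reverse signs and reset time at this crossing. The second swing receives its own unit spike at time $0$, and the pending spike $-1$ at time $h(1-\zeta)$. From then until $\Theta+h$, it is $O(h)$-close to $ws(t)$ in position and velocity. In particular, it increases near $0$ and decreases near $\Theta$. By (10),
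$$q(\Theta+h)=h\big(m-\rho(w+1-m/w)\big)+O(h^2)>0,$$
so no crossing has yet occurred. The last spike changes the velocity to $1-\rho w+O(h)>0$. The swing then ends at time $2\Theta+O(h)$, with speed $\rho(1-\rho w)+O(h)$ and no pending spike.

Over the two swings, $w$ is mapped to
$$\rho+\rho^2-\rho^3w+O(h)=w^\star-\rho^3(w-w^\star)+O(h).$$
For small $h$, this maps $Y$ into its interior, so the pattern repeats forever.

Fix such an $h<\beta-\Theta$. Both crossings are transversal and avoid the previously scheduled spikes. They therefore persist, together with the invariance of $Y$, under the scaling used in Step 3 above. For either pendulum, this scaling also makes the angle small. ∎

## VII. Discussion on rectangular bursts

The bursts of Section VI were designed to fail immediately above $\Theta$. Rectangular bursts also produce chaos, but at light damping they must last twice as long. The next result concerns rule (2), whereas the harmonic balance analysis of [3] uses rule (3).

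**Theorem 4.** *Consider the linearized pendulum under (2), with $p=U\mathbf 1_{[0,\beta)}$ and fixed $U,\beta>0$.*

*(i) If $\beta<2\pi$, then for all sufficiently small $\alpha>0$ there is a unique symmetric limit cycle, and every solution converges to it.*

*(ii) If $\beta>2\pi$ and $\beta\notin\pi\mathbb Z$, then for all sufficiently small $\alpha>0$, all but countably many $v_0>0$ are chaotic.*

**Proof:** By scaling, take $U=1$. During the burst, $q=vs+1-c$. On $(\Theta,2\Theta)$, this equals $(v-\nu)s$ with $\nu=(1-c)/|s|$.

The quantity $e^{\alpha t}(\dot q\,c+(q-1)s)$ is constant during the burst, with value $v$. For a swing ending transversally before $\beta$, this fact, (5) and the energy balance give
$$PP'=ve^{-\alpha T},\qquad v^2-P^2=2\alpha\int_0^T\dot q^2dt.\tag{11}$$

(i) Theorem 2 covers $\beta\le\pi$. Otherwise, $s^2\dot\nu=(1-c)\dot s-s^2$, and the right-hand side tends to $\cos t-1<0$ uniformly on $[\pi,\beta]$ as $\alpha\to0$. For small $\alpha$, we thus have $\dot\nu<0$ on $(\Theta,\beta]$. All crossings are then transversal, and $P$ is continuous on $[0,\infty)$ with $P(0)>0$.

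For $v<\nu(\beta)$, the burst is completed and $|P'|\le\rho$. For $v\ge\nu(\beta)$, (11) shows that $P$ is increasing and $P(v)<v$. Hence $P$ has exactly one fixed point, and $v+P(v)$ is strictly increasing. Coppel's theorem, applied on $[0,M]$ for large $M$, gives convergence.

(ii) Take $\alpha$ so small that $2\Theta<\min\{\beta,8\}$. The function $\nu$ is positive and diverges at both ends of $(\Theta,2\Theta)$. Let $v_g>0$ be its minimum. As $\alpha\to0$, $\nu(t)\to|\tan(t/2)|$ on $(\pi,2\pi)$, so $v_g\to0$. The speed $v_g$ itself leads to grazing.

*Long swings.* If $v<v_g$, then $q>0$ on $(0,2\Theta]$. The identity $q(t+2\Theta)-1=\rho^2(q(t)-1)$ keeps $q$ positive throughout the burst, so $T>\beta$.

Following the forced solution until $\beta$, and then the unforced one to its next zero, extends this branch of $P$ to a $C^1$ function of $(v,\alpha)$ near $(0,0)$. At $\alpha=0$,
$$P^2=v^2+2(v\sin\beta+1-\cos\beta).$$
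For small $\alpha$, it follows that $P<2$ and $|PP'|\ge|\sin\beta|/2$ on $(0,v_g)$. A long swing therefore multiplies differences of $v^2$ by at least $|\sin\beta|/(2v_g)$.

*Short swings.* If $v>v_g$, then $T<2\Theta<8$. The crossing is transversal, because $q$ has a negative minimum in $(\Theta,2\Theta)$ and its critical points are $\Theta$ apart. Since $q(\Theta)=1+\rho>1$, the Cauchy–Schwarz inequality gives $\int_0^T\dot q^2dt\ge4/T\ge\frac12$. By (11), a short swing lowers $v^2$ by at least $\alpha$ and multiplies differences of $v^2$ by at least $e^{-8\alpha}$.

Every non-grazing orbit thus enters $(0,2)$ and remains there. In this interval, a run of short swings has length at most $4/\alpha$, and it multiplies differences of $v^2$ by at least $e^{-32}$. For small $\alpha$, each long swing multiplies them by at least $2e^{32}$.

Hence (8) holds with $X_1=(0,v_g)$ and $X_2=(v_g,2)$, and Lemma 5 applies. Its conclusion extends to all initial speeds because $P'>0$ on $(v_g,\infty)$. ∎

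## VIII. Conclusion

For oscillations that stay away from the upright position, both simplifications in [1] can be removed without losing convergence, provided the nonnegative bursts last at most half a damped period. Uniqueness can be lost when they are removed together. No larger bound on the length guarantees convergence to a symmetric cycle, whether bursts are restarted or superposed.

Our analysis does not cover rotations or adaptation of the burst. It also leaves open whether superposed bursts can produce chaos immediately above the threshold, and what the exact threshold is for rectangular bursts on the nonlinear pendulum.

## References

[1] E. Petri, R. Postoyan and W.P.M.H. Heemels, "Rhythmic neuromorphic control of a pendulum: A hybrid systems analysis," *IEEE Conference on Decision and Control*, pp. 19–24, 2025. arXiv:2504.06046.

[2] R. Schmetterling, F. Forni, A. Franci and R. Sepulchre, "Neuromorphic control of a pendulum," *IEEE Control Systems Letters*, vol. 8, pp. 1235–1240, 2024.

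[3] T. Medvedeva, A. Franci and F. Castaños, "Formalizing neuromorphic control systems: A general proposal and a rhythmic case study," arXiv:2506.10203, 2025.

[4] T. Medvedeva and F. Castaños, "Stability analysis of the neuromorphic pendulum: A Poincaré-map approach," *Congreso Latinoamericano de Control Automático*, 2025.

[5] D. Wu and A. Cecconi, "On orbital stability of a neuromorphic controlled pendulum," arXiv:2612.03506, 2026.

[6] A. Cecconi, M. Bin, L. Marconi and R. Sepulchre, "Event-based analysis of neuromorphic feedback systems," arXiv:2611.13832, 2026.

[7] A.A. Andronov, A.A. Vitt and S.E. Khaikin, *Theory of Oscillators*. Pergamon, 1966.

[8] L. Illing, P. Ryan and A. Amann, "Dynamics of a time-delayed relay system," *Physical Review E*, vol. 109, 014223, 2024.

[9] A.B. Nordmark, "Non-periodic motion caused by grazing incidence in an impact oscillator," *Journal of Sound and Vibration*, vol. 145, pp. 279–297, 1991.

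[10] S.R. Pring and C.J. Budd, "The dynamics of a simplified pinball machine," *IMA Journal of Applied Mathematics*, vol. 76, 2011.

[11] W.A. Coppel, "The solution of equations by iteration," *Proceedings of the Cambridge Philosophical Society*, vol. 51, pp. 41–43, 1955.

[12] R. Goebel, R.G. Sanfelice and A.R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.
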